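# On the optimal convergence rate in noisy spherical environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the sphere function under independent multiplicative noise $\eta$, of known law and with $P(\eta=0)=0$. For every dimension $d$ and every such law, we determine up to universal constant factors the best almost sure linear convergence rate that any algorithm can reach. It is $\mathcal C(d^{-1/2})/d$, where $\mathcal C(b)$ is the Shannon capacity of the channel $s\mapsto e^s\eta$ under the constraint $|s|\le b$. The shape of the noise can therefore change the exponent of $d$: the rate has order $d^{-2}$ for Gaussian noise and $d^{-3/2}$ for uniform noise. We then compare evolution strategies with this limit, for noise bounded below by a positive constant and with mass of order $x^\alpha$ within $x$ of that bound. The $(1+1)$-ES without reevaluation has rate $O(d^{-1-\alpha})$ for every step-size rule. For $\alpha<2$ and large $d$, a $(1,\lambda)$-ES with rescaled mutations and a one-fifth success rule reaches order $d^{-1-\alpha/2}$. This is optimal among all algorithms when the noise density has no stronger singularity elsewhere.

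## 1 Introduction

Evolution strategies (ESs) are randomized methods for continuous minimization, often chosen because they tolerate noise. On the noise-free sphere they converge linearly: the logarithm of the distance to the optimum decreases in proportion to the number of evaluations. Bounds on the rate of this decrease are known for all comparison-based methods [17].

Linear convergence can survive noise that vanishes at the optimum. The basic model is

$$f(x)=\|x-\theta\|\,\eta,\qquad \eta=1+\sigma_\epsilon\mathcal B, \tag{1}$$

where $\theta\in\mathbb R^d$ is the unknown optimum and $\mathcal B$ is drawn afresh at each evaluation. This is the model **pf** of Jebalia and Auger [11]. They established the linear behaviour of the $(1+1)$-ES for lower bounded noise, with a step-size proportional to the unknown distance to the optimum. They also gave optimal bounds for this algorithm without noise. With Hansen [12], they later showed that it converges or diverges according to the lower end of the noise distribution.

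Other studies also concern particular algorithms. Progress rates under Gaussian noise were estimated for large $d$ by Arnold and Beyer [3], by Beyer [4] for rescaled mutations, and by Arnold [2] for weighted recombination. Cauwet [6] proved linear convergence with a fixed number of resamplings when the noise vanishes faster than in (1). Chen and Wild [7] analyzed a finite-difference method under bounded relative noise, with a guarantee that contains an error floor. Morinaga and Akimoto [13] studied the reliability of rankings under heavy tails. Bounds for all algorithms are known mainly for additive noise. For instance, Shamir [16] obtained the error $d^2/n$ on quadratics, which suggests a rate of order $d^{-2}$ for (1) with Gaussian noise.

In this paper we ask how fast *any* algorithm can converge on (1), and which property of the noise decides the answer. Theorem 1 settles this up to universal factors, with no assumption of smoothness, boundedness, positivity or moments. To our knowledge, no such characterization was known. For uniform noise and similar lower bounded laws of [11], the optimal rate is polynomially larger than $d^{-2}$. Theorems 2 and 3 show that the $(1+1)$-ES misses this rate, while a simple non-elitist ES attains it.

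Several tools come from earlier work. Querying according to a posterior distribution goes back to Horstein [9] and to Burnashev and Zigangirov [5]. One of our potentials is a distance-weighted version of the one behind the extrinsic Jensen–Shannon divergence [14]. The backtracking in Proposition 1 follows [8], and the use of a step-size penalty in the proof of Theorem 3 follows [1].

Section 2 defines the optimal rate, gives a sufficient condition for linear convergence and states the results. Section 3.1 collects estimates on the capacity. Sections 3.2 and 3.3 prove the two halves of Theorem 1, and Section 3.4 treats evolution strategies.

## 2 Linear convergence and channel capacity

**Assumption 1.** The noise factors of the successive evaluations are independent copies of a real random variable $\eta$ with $P(\eta=0)=0$.

An *algorithm* is a measurable rule that chooses the next evaluated point $X_n$ from a random seed and the values observed so far. It may depend on $d$ and on the law of $\eta$, but not on $\theta$. It *has rate* $c\ge0$ if, for every $\theta\in\mathbb R^d$,

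$$\limsup_{n\to\infty}\frac1n\ln\|X_n-\theta\|\le -c\quad\text{almost surely.}$$

Rates are thus counted per evaluation. We write $c^*(d)\in[0,\infty]$ for the supremum of the rates of all algorithms.

Put $\xi=\ln|\eta|$. An evaluation reveals the sign of $\eta_n$ and the number

$$Y_n=\ln\|X_n-\theta\|+\xi_n .$$

If $\eta$ takes both signs, a density of the noise will mean a function on two copies of $\mathbb R$, one for each sign. Translations and convolutions act on each copy, and integrals run over both. The sign needs no other treatment, and we omit it from the notation.

With $I$ denoting mutual information in nats, the *capacity of the noise at amplitude $b$* is

$$\mathcal C(b)=\sup\{I(S;e^S\eta):\ S\text{ independent of }\eta,\ |S|\le b\}\in(0,\infty].$$

The relevant amplitude will be $d^{-1/2}$. This is the typical change in log-distance caused by the orientation of a random step whose length is comparable to the distance to the optimum.

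### 2.1 Sufficient condition for linear convergence

It is enough to improve the precision by a large factor with constant probability. We write $B(z,r)$ for the closed ball of center $z$ and radius $r$.

**Proposition 1.** *There is an integer $n_1$, depending only on the noise law, with the following property. Let $M\ge2$. Suppose that a procedure makes at most $n_0$ evaluations, all in a fixed ball $B(0,R_1)$, and returns $z\in B(0,2)$ such that*

$$P(\|z-\theta\|\le e^{-M})\ge0.95\quad\text{whenever }\|\theta\|\le1.$$

*Then $c^*(d)\ge0.8\,(M-1)/(n_0+n_1)$.*

*Proof.* By translation and scaling, the procedure can be run in any ball.

We also need a test. Choose $y_0$ with $P(\xi\le y_0+\ln2)>P(\xi\le y_0)$. Evaluate a point $z$ a fixed number $n_1$ of times and count the values $Y\le y_0+\ln r$. For $n_1$ large enough, this gives a test that accepts with probability at least $0.99$ if $\|z-\theta\|\le r/2$, and rejects with probability at least $0.99$ if $\|z-\theta\|>r$.

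Let $r_k=e^{-(M-1)k}$ for $k\in\mathbb Z$. The algorithm keeps a stack of points $(z_i)_{i\le k}$, initially with $k=0$ and all $z_i=0$. In each round it tests $(z_k,r_k)$. On rejection it removes $z_k$. On acceptance it runs the procedure in $B(z_k,r_k)$ and pushes the result as $z_{k+1}$.

Call $z_i$ *good* if $\|z_i-\theta\|\le r_i/2$, and *bad* otherwise. The stack contains finitely many bad points. Let $\Sigma$ be $k$ minus twice their number. A round raises $\Sigma$ by one if it pushes a good point or removes a bad one, and lowers it by one otherwise.

Whether $\|z_k-\theta\|$ is at most $r_k/2$, between $r_k/2$ and $r_k$, or larger than $r_k$, the conditional probability of a rise is at least $0.9$. Hence the value $\Sigma_j$ after $j$ rounds satisfies $\liminf\Sigma_j/j\ge0.8$ almost surely.

The highest good index is at least $\Sigma_j$, and $\|z_{i+1}-z_i\|\le2r_i$ for all $i$. So every point evaluated in the next round lies within $(R_1+5)\,r_{\Sigma_j}$ of $\theta$. A round costs at most $n_0+n_1$ evaluations, which proves the claim. □

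### 2.2 Main results

**Arbitrary noise and arbitrary algorithms.**

**Theorem 1.** *There is a universal constant $C$ such that, for every $d\ge1$ and every noise law satisfying Assumption 1,*

$$\frac1C\,\frac{\mathcal C(d^{-1/2})}{d}\ \le\ c^*(d)\ \le\ C\,\frac{\mathcal C(d^{-1/2})}{d}.$$

*In particular, $c^*(d)$ is infinite exactly when the capacity is. The same bounds hold with the capacity replaced by $I(S;e^S\eta)$, where $S$ is uniform on $[-d^{-1/2},d^{-1/2}]$.*

*Proof.* See Sections 3.2 and 3.3, and Lemma 2(iii) for the last sentence. □

When the noise $\xi$ has a density $p$, put $p_a=p(\cdot-a)$ and

$$H(a)^2=\int(\sqrt{p_a}-\sqrt p)^2 .$$

The symbol $\asymp$ means equality up to constant factors, and $h$ denotes differential entropy.

**Corollary 1.**

1. *Let $\eta>0$ and $E\ln(1+|\xi|)<\infty$. Then $c^*(d)$ is finite if and only if $\xi$ has a density with finite entropy. In that case $c^*(d)\asymp\big(h(\xi+S)-h(\xi)\big)/d$, with $S$ as in Theorem 1 and universal constants.*
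2. *If $H(a)^2\asymp a^\alpha$ as $a\downarrow0$, with $0<\alpha\le2$, then $c^*(d)\asymp d^{-1-\alpha/2}$. If $H(a)^2\asymp a^2\ln(1/a)$, then $c^*(d)\asymp d^{-2}\ln d$ for $d\ge2$. Here the constants depend on the law.*
3. *If $\mathcal B$ is uniform on $[-1,1]$ and $0<\sigma_\epsilon\le1/2$, then, with universal constants,*
$$c^*(d)\asymp\frac1d\ln\Big(1+\frac1{\sigma_\epsilon\sqrt d}\Big).$$

*Proof.* See the end of Section 3.1. □

Finite Fisher information, and in particular Gaussian $\mathcal B$, gives $\alpha=2$. Jumps and power singularities of the density give the other cases of item 2 [10].

**Lower bounded noise and evolution strategies.**

**Assumption 2.** The noise has a density and satisfies $\eta\ge\eta_0>0$. For some $\alpha,k_1,k_2>0$, the function $F(x)=P(\ln(\eta/\eta_0)\le x)$ satisfies $k_1x^\alpha\le F(x)\le k_2x^\alpha$ on $[0,1]$.

**Theorem 2.** *Under Assumption 2, let $d\ge2$. Consider the $(1+1)$-ES without reevaluation, started at $x_0\ne\theta$, with isotropic Gaussian mutations and any step-size rule. The rule may even use $\theta$. If the parents satisfy $\limsup\frac1n\ln\|x_n-\theta\|\le-c$ almost surely, then $c\le Cd^{-1-\alpha}$, where $C$ depends only on the noise law.*

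Now consider the following $(1,\lambda)$-ES with rescaled mutations [4]. Its state is a point $x$ and a step-size $\sigma$. In one generation it draws independent vectors $\mathcal N_0,\dots,\mathcal N_\lambda$ with law $\mathcal N(0,I_d/d)$ and performs three steps.

1. Evaluate $x+\sigma\mathcal N_i$ for $1\le i\le\lambda$, and let $\mathcal N_*$ be the mutation with the smallest value.
2. Evaluate $x$ and $x+\sigma\mathcal N_0$. Let $\chi=1$ if the latter has the smaller value, and $\chi=0$ otherwise.
3. Set $x'=x+\nu\sigma\mathcal N_*$ and $\sigma'=\sigma e^{\gamma(\chi-1/5)}$.

**Theorem 3.** *Under Assumption 2 with $\alpha<2$, there are positive constants $\nu_0,\gamma,c_0,d_0$, depending only on the noise law, such that the following holds for $d\ge d_0$. With $\lambda=\lceil d^{\alpha/2}\rceil$ and $\nu=\nu_0/\sqrt d$, this ES has rate $c_0d^{-1-\alpha/2}$ from every initial point and step-size. If moreover $H(a)^2=O(a^\alpha)$ as $a\downarrow0$, this rate is within a constant factor of $c^*(d)$.*

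*Proof of Theorems 2 and 3.* See Section 3.4. □

All these hypotheses hold with $\alpha=1$ when $\mathcal B$ is uniform, exponential or truncated Gaussian and $\eta$ is bounded below by a positive constant. In these cases the $(1+1)$-ES has rate $O(d^{-2})$, while the optimal rate has order $d^{-3/2}$.

## 3 Convergence rates

In Sections 3.1 to 3.3, the letter $C$ denotes a universal constant that may change from line to line. Subscripts indicate any further dependence.

### 3.1 Basics about divergences and definitions

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $H(p,q)=\|\sqrt p-\sqrt q\|_2$. The following facts are standard [15].

- Both $\mathrm{KL}$ and $H^2$ are jointly convex and do not increase under a common convolution. Also $H^2\le\mathrm{KL}$.
- The Donsker–Varadhan inequality reads $\int\phi\,dP\le\mathrm{KL}(P\|Q)+\ln\int e^\phi dQ$.
- Mutual information is lower semicontinuous under weak convergence of the joint law.
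- For a sequence of observations, $I(\theta;T_1,\dots,T_n)\le\sum_iE\,\mathrm{KL}(P_i\|Q_i)$. Here $P_i$ is the law of $T_i$ given $\theta$ and the past, and $Q_i$ is any *reference law* that depends on the past only.

The triangle inequality for $H$ gives one more fact. If $\theta,\theta'$ are independent with the same law and $\bar P=EP_\theta$, then

$$E\,\mathrm{KL}(P_\theta\|\bar P)\ge\tfrac14E\,H(P_\theta,P_{\theta'})^2. \tag{2}$$

If the noise has no density, a uniform input has infinite mutual information. Indeed, finiteness would make almost every translate of the noise absolutely continuous with respect to the output law, which has a density. In the rest of this section we assume that the noise has a density $p$.

Fix $b>0$ and define

$$\omega(b)=\sup_{|a|\le b}H(a)^2,\qquad \ell(y)=\frac3{2b}\Big(1+\frac{|y|}b\Big)^{-4},\qquad m=p*\ell,$$

$$\Omega=\omega(b)+\mathrm{KL}(p\|m).$$

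The function $H(a)$ is even and subadditive. Therefore

$$H(s)^2\le(1+|s|/b)^2\,\omega(b),\qquad H(p,m)^2\le\int H(s)^2\ell(s)\,ds\le3\,\omega(b). \tag{3}$$

**Lemma 1.** *Let $\kappa$ be a probability density on $\mathbb R$, symmetric and unimodal about some point, with $\sup\kappa\le1/(2t_0)$. Then $\omega(t_0)\le8\int H(a)^2\kappa(a)\,da$.*

*Proof.* For $0\le t\le t_0$, the function $\min(\kappa(a),\kappa(a+t))$ has integral at least $1-t\sup\kappa\ge1/2$. Integrate the inequality $H(t)^2\le2H(a)^2+2H(a+t)^2$ against this function. □

**Lemma 2.**

(i) *For all $s$, $\mathrm{KL}(p_s\|m)\le C(1+|s|/b)^6\,\Omega$.*

(ii) *Let $q,q'$ be mixtures of translates of $p$ such that $q\le A\,(q'*\ell)$, with $A\ge1$. Then*
$$\Omega\le C_A\big(\omega(b)+\mathrm{KL}(p\|q)+H(p,q')^2\big).$$

(iii) *If $S$ is uniform on $[-b,b]$, then $\Omega\asymp I(S;S+\xi)\asymp\mathcal C(b)$, with universal constants.*

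(iv) *We have $\omega(b)/C\le\mathcal C(b)\le C\sum_{k\ge0}\omega(2^{-k}b)$.*

*Proof.* (i) Put $m_s=m(\cdot-s)$. The ratio $m_s/m$ and its inverse are at most $(1+|s|/b)^4$. By the Donsker–Varadhan inequality,

$$\mathrm{KL}(p_s\|m)=\mathrm{KL}(p\|m)+\int p_s\ln\frac{m_s}m\le2\,\mathrm{KL}(p\|m)+\int\frac{(m_s-m)^2}m .$$

The last integral is at most $4(1+|s|/b)^4H(m_s,m)^2$. Since $H(m_s,m)\le H(s)$, (3) gives the claim.

(ii) Write $\mathrm{KL}(p\|m)=\int(p\ln(p/m)-p+m)$. Where $p\le4m$, the integrand is at most $9(\sqrt p-\sqrt m)^2$.

Where $p>4m$, we have $p\le4(\sqrt p-\sqrt m)^2$. Put $g=q'*\ell$ and $\phi=\ln(g/m)$. On this set the integrand is at most

$$p\ln\frac pq+p\ln\frac qm\le\Big(p\ln\frac pq-p+q\Big)+(11+\ln A)\,p+p\,(\phi-10)_+ .$$

The first term on the right is nonnegative everywhere and has integral $\mathrm{KL}(p\|q)$. By (3), the second contributes at most $C_A\,\omega(b)$.

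For the third term, note that $\ln g$ and $\ln m$ are $(4/b)$-Lipschitz, and that $\ell$ gives mass $7/8$ to $[-b,b]$. Hence

$$\int p\,(\phi-10)_+\le\frac87\int m\,(\phi-2)_+\le\frac87\int_{\{g>e^2m\}}g\le3H(g,m)^2\le3H(q',p)^2 .$$

(iii) Put $I_0=I(S;S+\xi)$. Clearly $I_0\le\mathcal C(b)$. Also $\mathcal C(b)\le\sup_{|s|\le b}\mathrm{KL}(p_s\|m)\le C\Omega$ by (i).

It remains to bound $\Omega$ by $CI_0$. The difference of two independent copies of $S$ has a triangular density of height $1/(2b)$. So (2) and Lemma 1 give $\omega(b)\le32I_0$.

Next, let $u$ be the density of $S$. Some $s\in[-b,b]$ satisfies $\mathrm{KL}(p_s\|p*u)\le I_0$. The density $q=p*u(\cdot+s)$ then satisfies $\mathrm{KL}(p\|q)\le I_0$ and $q\le27m$. Apply (ii) with $q'=p$.

(iv) The first inequality follows from (iii). For the second, write $S=-b+\sum_{k\ge0}2^{-k}b\,\beta_k$ with independent fair bits $\beta_k$, and expand $I_0$ by the chain rule. The $k$-th term is the information of a fair bit that selects between two densities $q_0,q_1$. These are obtained from $p$ and $p_{2^{-k}b}$ by a common convolution. Bounding $\mathrm{KL}$ by $\chi^2$, this term is at most

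$$\int\frac{(q_0-q_1)^2}{2(q_0+q_1)}\le H(q_0,q_1)^2\le\omega(2^{-k}b).\qquad\square$$

*Proof of Corollary 1, given Theorem 1.* Under the hypothesis of item 1, $h(\xi+S)$ is finite. When $\xi$ has a density, $I(S;S+\xi)=h(\xi+S)-h(\xi)$. This proves item 1. Item 2 follows from Lemma 2(iv).

In item 3, the density $p$ is supported on an interval of length at most $3\sigma_\epsilon$. On that interval it is monotone and lies between $1/(4\sigma_\epsilon)$ and $3/(4\sigma_\epsilon)$. Thus $\omega(b)\asymp\min(1,b/\sigma_\epsilon)$. Lemma 2(iv) gives the upper bound, and also the lower bound when $b\le10\sigma_\epsilon$. For larger $b$, use $h(\xi+S)-h(\xi)\ge\ln(2b/(3\sigma_\epsilon))$. □

### 3.2 All algorithms: upper bound on the rate

From now on $b=d^{-1/2}$. Put $\Gamma=\mathcal C(b)$. We may assume that $\Gamma<\infty$, so that the noise has a density. By Lemma 2,

$$\mathrm{KL}(p_s\|m)\le C(1+\sqrt d\,|s|)^6\,\Gamma. \tag{4}$$

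Fix an algorithm of rate $c$, draw $\theta\sim\mathcal N(0,I_d)$, and put $D_n=\|X_n-\theta\|$.

We introduce an observer who sees the run and also receives hints about $\theta$. The algorithm never sees the hints. They allow the observer to predict $\ln D_n$ to within $O(b)$, so that each evaluation teaches it only $O(\Gamma)$ nats. The hints themselves account for at most half of what it learns, up to a constant.

**The hints.** Let $j_0\ge2$ be a universal integer, fixed below. Put

$$\varepsilon=\min(\Gamma/d,1/2),\qquad \pi_j=\min(1,\varepsilon d^3j^6).$$

Let $U_n$ be independent uniform variables on $[0,1]$. For $k\ge0$, let $G_k=\theta+e^{-k}Z_k/\sqrt d$, where the $Z_k$ are independent standard Gaussian vectors.

The observer has an integer *level* $J$, initially $0$, and we write $r=e^{-J}$. It starts with the seed of the algorithm and with $G_0$. Step $n$ proceeds as follows.

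1. Let $j=\lfloor\ln(r/D_n)\rfloor$. If $j\ge j_0$ and $U_n\le\pi_j$, the observer is told $j$, and we speak of an *announcement*. Otherwise it is told $0$.
2. After an announcement, $J$ is replaced by $J+j$, and the observer receives the new $G_J$. At this point $r/e<D_n\le r$.
3. The observer receives $Y_n$.

Let $T_n$ be everything received before step $n$, and let $J_n$ be the level at that time. The points $X_n$ and the levels are functions of $\theta$, the seed, the noise and the $U_n$. The vectors $Z_k$ are independent of all of these.

**The cost of a step.** We choose a reference law for each of the three messages.

For the first message, give probability $\varepsilon j^{-2}$ to each $j\ge j_0$, and the remaining mass, at least $1-\varepsilon$, to $0$. The divergence is at most

$$2\varepsilon+\mathbb 1_{\{j\ge j_0\}}\,\pi_j\ln(d^3j^8).$$

For the second message, use $\mathcal N(X_n,r^2I_d/d)$. The divergence is $dD_n^2/(2r^2)\le d/2$, and it is incurred only after an announcement.

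For the third message, use $m(\cdot-\ln\tilde D)$, where $r$ and $J$ have their updated values and

$$\tilde D^2=\max\big(\|X_n-G_J\|^2-r^2,\ r_-^2\big),\qquad r_-=re^{-j_0}.$$

We apply (4) with $s=\ln(D_n/\tilde D)$ and average over $Z_J$. Below, $\|\cdot\|_6$ is the $L^6$ norm with respect to $Z_J$. There are two cases.

*Case $D_n>r_-$.* We have $\|X_n-G_J\|^2-r^2=D_n^2+\mathcal E$, where

$$\mathcal E=-\frac{2r}{\sqrt d}\langle Z_J,X_n-\theta\rangle+r^2\Big(\frac{\|Z_J\|^2}d-1\Big),\qquad \|\mathcal E\|_6\le\frac{C(rD_n+r^2)}{\sqrt d}.$$

Moreover $|\tilde D^2-D_n^2|\le|\mathcal E|$. If $\tilde D^2\ge D_n^2/2$, then $|s|\le|\mathcal E|/D_n^2$. Otherwise $|\mathcal E|\ge D_n^2/2$ and $|s|\le\ln(D_n/r_-)$. In both situations,

$$|s|\le\frac{|\mathcal E|}{D_n^2}\Big(1+2\ln\frac{D_n}{r_-}\Big).$$

With $v=r/D_n\in(0,e^{j_0})$, this gives

$$\sqrt d\,\|s\|_6\le C(v+v^2)\big(1+2\ln(e^{j_0}/v)\big)\le C_{j_0}.$$

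The mean divergence is therefore at most $C_{j_0}\Gamma$.

*Case $D_n\le r_-$.* This occurs only if $j\ge j_0$ and there was no announcement, which requires $\pi_j<1$. Then $\varepsilon=\Gamma/d$ and $\pi_j=\varepsilon d^3j^6$.

Since $D_n\le\tilde D\le r(1+\|Z_J\|/\sqrt d)$, we have $\|s\|_6\le j+C$. The mean divergence is at most $Cd^3j^6\Gamma=Cd\,\pi_j$. This constant does not depend on $j_0$.

Adding the three bounds, the expected cost of step $n$ is at most

$$C_{j_0}\Gamma+E\big[\mathbb 1_{\{j\ge j_0\}}\,\pi_j\,(Cd+3\ln d+8\ln j)\big].$$

Fix $j_0$ so large that $Cd+3\ln d+8\ln j\le dj/2$ for all $j\ge j_0$ and $d\ge1$. The cost of step $n$ is then at most $C\Gamma+\frac d2E(J_{n+1}-J_n)$. The initial hint costs at most $d^2/2$. Hence

$$I(\theta;T_n)\le\frac{d^2}2+Cn\Gamma+\frac d2\,EJ_n. \tag{5}$$

All these quantities are finite, by induction. Indeed, suppose that $I(\theta;T_n)<\infty$. The Donsker–Varadhan inequality gives

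$$\tfrac12E\ln_+(1/D_n)\le I(\theta;T_n)+\ln\sup_xE\max(1,\|x-\theta\|^{-1/2})<\infty .$$

So $D_n>0$ almost surely. Since $J_{n+1}-J_n\le\ln_+(1/D_n)$, both $EJ_{n+1}$ and $I(\theta;T_{n+1})$ are finite.

**Conclusion.** If $J_n>0$, the observer knows a ball of radius $e^{-J_n}$ that contains $\theta$. Its center is the point evaluated at the last announcement. Such a ball has prior mass at most $e^{-dJ_n}$. Therefore $I(\theta;T_n)\ge d\,EJ_n$, and (5) yields

$$EJ_n\le d+Cn\Gamma/d .$$

Whenever $U_n\le\varepsilon$, the construction ensures $J_{n+1}\ge\ln(1/D_n)-j_0$. The last such time before $n$ is $n-o(n)$ almost surely, and $J_n$ is nondecreasing. Thus $\liminf J_n/n\ge c$ almost surely. Fatou's lemma gives $c\le C\Gamma/d$, which is the upper bound of Theorem 1. □

### 3.3 All noise laws: lower bound on the rate

We construct the procedure required by Proposition 1.

The procedure first adds to each $Y_n$ an independent Laplace variable of scale $\varepsilon\le1$. The resulting noise has a bounded density $p$ such that $\ln p$ is $(1/\varepsilon)$-Lipschitz. Its capacity $\Gamma_\varepsilon$ at amplitude $b$ is positive and finite. By lower semicontinuity, $\liminf_{\varepsilon\to0}\Gamma_\varepsilon\ge\mathcal C(b)$. It therefore suffices to prove

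$$c^*(d)\ge\Gamma_\varepsilon/(Cd). \tag{6}$$

In this section, $p,\omega,\Omega$ refer to the smoothed noise.

**The mutation distribution.** Let $V=G/\|G'\|$, where $G,G'$ are independent standard Gaussian vectors in $\mathbb R^d$. Its density is proportional to $(1+\|v\|^2)^{-d}$. With this choice, the difference of two log-distances has an explicit law.

**Lemma 3.** *Let $y\ne y'$ in $\mathbb R^d$, and put*

$$\delta=\frac{2\|y-y'\|}{\sqrt{(1+\|y\|^2)(1+\|y'\|^2)}}\in(0,2].$$

*The variable $\ln\|V-y'\|-\ln\|V-y\|$ has a density $\kappa$ that is symmetric and unimodal about some point. It satisfies*

$$\sup\kappa\le\frac1{\delta b},\qquad \kappa\le\frac{110}\delta\,\kappa*\ell .$$

*Proof.* Let $y\mapsto\hat y$ be the stereographic map onto the unit sphere of $\mathbb R^{d+1}$. Then $\hat V$ is uniform and $\|\hat y-\hat y'\|=\delta$. The same distance formula shows that our variable differs by a constant from

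$$A=\ln\big(\|\hat V-\hat y'\|/\|\hat V-\hat y\|\big).$$

The event $\{A\le a\}$ is $\{\langle\hat V,e^a\hat y-e^{-a}\hat y'\rangle\le2\sinh a\}$, and $\|e^a\hat y-e^{-a}\hat y'\|^2=4\sinh^2a+\delta^2$. Hence

$$P(A\le a)=P\big(T\le2\sinh(a)/\delta\big),\qquad T=\hat V_1\big/\sqrt{1-\hat V_1^2}.$$

The variable $T$ has density $c_d(1+t^2)^{-(d+1)/2}$, with $c_d\le\sqrt{d/(2\pi)}$. So the density of $A$ is

$$\kappa(a)=\frac{2c_d}\delta\,\cosh a\,\Big(1+\frac{4\sinh^2a}{\delta^2}\Big)^{-(d+1)/2}.$$

It is even. It decreases in $|a|$ because $\delta\le2$, and $\kappa(0)\le1/(\delta b)$.

For $|a|\le\varrho:=\delta b/2$, we have $4\sinh^2a/\delta^2\le1.4/d$, and so $\kappa(a)\ge\kappa(0)/5$. It follows that every $a$ is an endpoint of an interval of length $\varrho\le b$ on which $\kappa\ge\kappa(a)/5$. Since $\ell\ge3/(32b)$ on $[-b,b]$, we obtain $\kappa*\ell\ge3\delta\kappa/320$. □

**The procedure.** Suppose for now that $\theta$ has the prior density $\pi$ of $\mathcal N(0,100^2I_d)$. Let $L_n(\theta')$ be the likelihood of the first $n$ observations, and let $\mu_n$ be the posterior.

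Let $r_n$ be the smallest integer power of $2$ for which some ball $B(z_n,r_n)$ has posterior mass greater than $0.99$. Choose $z_n$ as the first suitable point in an enumeration of $\mathbb Q^d$. The next evaluated point is

$$X_n=z_n+r_nV_n,$$

where $V_n$ is an independent copy of $V$. We follow the two potentials

$$W_n^i=\ln\int\|\theta'-\theta\|^i\,\frac{L_n(\theta')}{L_n(\theta)}\,\pi(\theta')\,d\theta',\qquad i=0,1 .$$

The first decreases in mean by the information gained. The second gives less weight to candidates close to $\theta$. It is needed to exploit noise laws that occasionally give very precise values.

**Proposition 2.** *There is a universal constant $C_1$ such that, given the first $n$ evaluations and their results, $W_n^0+W_n^1$ decreases in mean by at least $\Gamma_\varepsilon/C_1$ at the next evaluation.*

*Proof.* Drop the index $n$, and put $B=B(z,r)$. For fixed $\theta$, let $\mu^i$ be the probability measure proportional to $\|\theta'-\theta\|^i\mu(d\theta')$. Put

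$$\Delta=\ln\|X-\theta'\|-\ln\|X-\theta\|.$$

The increment of $W^i$ is $\ln\int p(\xi-\Delta)\,\mu^i(d\theta')-\ln p(\xi)$. Its positive part is integrable, because its exponential has mean one. Given $\theta$, the mean decrease of $W^0+W^1$ is

$$Q(\theta)=\sum_{i=0,1}E_X\,\mathrm{KL}\Big(p\,\Big\|\int p_\Delta\,\mu^i(d\theta')\Big)\ge0 .$$

We must bound $\bar Q=\int Q\,d\mu$ from below.

Let $\kappa_{\theta'}$ be the density of $\Delta$ over the choice of $X$. Lemma 3 applies to it with $y=(\theta-z)/r$ and $y'=(\theta'-z)/r$. For $\theta\in B$ and $w=\|\theta'-\theta\|/r$, we have

$$\delta\ge\frac{\sqrt2\,w}{2+w}\ge\frac{\min(w,1)}3,\qquad \mu(w>1/2)\ge0.01. \tag{7}$$

The second statement follows from the minimality of $r$.

*First step.* Apply (2) to the term $i=0$. This gives $\bar Q\ge\frac14E\,H(\Delta)^2$, where $\theta,\theta'$ are independent with law $\mu$.

With probability at least $0.99\times0.01$, we have $\theta\in B$ and $w>1/2$, and hence $\delta\ge1/6$. For such a pair, Lemmas 1 and 3 give

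$$8E_XH(\Delta)^2\ge\omega(b/12)\ge\omega(b)/144 .$$

Thus $\omega(b)\le C\bar Q$.

*Second step.* Fix $\theta\in B$. Put $\kappa^i=\int\kappa_{\theta'}\,\mu^i(d\theta')$ and $q^i=p*\kappa^i$. By convexity,

$$\mathrm{KL}(p\|q^0)+\mathrm{KL}(p\|q^1)\le Q(\theta).$$

By (7), $\int w\,d\mu\ge1/200$, so that $\mu^1\le200\,w\,\mu$. Lemma 3 and (7) give

$$\kappa_{\theta'}\le\frac{330}{\min(w,1)}\,\kappa_{\theta'}*\ell .$$

Integrate this against $\mu^1$. On $\{w\le1\}$, use $\mu^1\le200\,w\,\mu$, which cancels the factor $1/w$. On $\{w>1\}$, keep $\mu^1$. The result is

$$\kappa^1\le66000\,\kappa^0*\ell+330\,\kappa^1*\ell .$$

Hence $q^1\le C\,(q'*\ell)$ with $q'=(q^0+q^1)/2$. Also $H(p,q')^2\le Q(\theta)$ by convexity. Lemma 2(ii) now gives $\Omega\le C(\omega(b)+Q(\theta))$.

Integrating over $B$ and using the first step, we obtain $\Omega\le C\bar Q$. Finally, $\Gamma_\varepsilon\le C\Omega$ by Lemma 2(iii). □

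**The number of evaluations.** For a large $M$, put

$$\tau=\min\{n:r_n\le e^{-M}\},\qquad n_0=\lceil400\,C_1dM/\Gamma_\varepsilon\rceil,\qquad \bar\tau=\min(\tau,n_0).$$

Since $W_0^0=0$ and $EW_0^1\le C_d$, Proposition 2 gives

$$E\big(W^0_{\bar\tau}+W^1_{\bar\tau}\big)\le C_d-\frac{\Gamma_\varepsilon}{C_1}E\bar\tau. \tag{8}$$

We now bound the potentials from below. Let $D$ be the minimum of $1$ and of the distances $\|X_n-\theta\|$ for $n<\bar\tau$. Put $\rho=\varepsilon D/(2n_0)$.

If $\|\theta'-\theta\|\le\rho$, each log-distance changes by at most $\varepsilon/n_0$. Since $\ln p$ is $(1/\varepsilon)$-Lipschitz, $L_{\bar\tau}(\theta')/L_{\bar\tau}(\theta)\ge e^{-1}$. Restricting the two integrals to $B(\theta,\rho)$ gives

$$W^0_{\bar\tau}+W^1_{\bar\tau}\ge(2d+1)\ln\rho-C_d(1+\|\theta\|^2).$$

The density of $V$ is bounded, so $\sup_yE\|V-y\|^{-1/2}\le C_d$. For $n<\tau$ we have $r_n>e^{-M}$. Hence, by Jensen's inequality,

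$$E\ln(1/D)\le2\ln\big(1+C_dn_0e^{M/2}\big)\le M+2\ln n_0+C_d .$$

Together with (8), this yields, for $M$ large enough,

$$\frac{\Gamma_\varepsilon}{C_1}E\bar\tau\le(2d+1)(M+3\ln n_0)+C_{d,\varepsilon}\le4dM .$$

Thus $P(\tau\ge n_0)\le0.01$. If $\tau<n_0$, the ball $B(z_\tau,e^{-M})$ has posterior mass greater than $0.99$. So the point $z_{\bar\tau}$ is within $e^{-M}$ of $\theta$ with probability at least $0.98$ under the prior.

**Removing the prior.** Let $\|\theta\|\le1$ be fixed. Draw $Z\sim\pi$, run the procedure on $x\mapsto f(x-Z)$, and subtract $Z$ from its output. The optimum of the shifted function is $\theta+Z$, whose law is within $0.01$ of $\pi$ in total variation.

Return $0$ if the output falls outside $B(0,2)$. Also stop and return $0$ if a point outside $B(0,R_1)$ is about to be evaluated. Under the prior, the at most $n_0$ queries are almost surely finite, and so is $Z$. We can therefore choose $R_1$, independently of $\theta$, so that this costs at most a further $0.01$ in probability.

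The hypothesis of Proposition 1 now holds. Letting $M\to\infty$ in its conclusion proves (6), and completes the proof of Theorem 1. □

### 3.4 Lower bounded noise: evolution strategies

Here constants may depend on the noise law, and we normalize $\xi=\ln(\eta/\eta_0)\ge0$. Assumption 2 implies that $F(x)\le Cx^\alpha$ for all $x\ge0$, and that $\inf_{x>0}F(x/2)/F(x)>0$. Consequently there is $\rho<1$ such that

$$E(\xi\mid\xi\le x)\le\rho x\qquad\text{for all }x>0. \tag{9}$$

**Proof of Theorem 2.** Let $R$ be the distance of the parent to $\theta$, and let $u\ge0$ be the value of $\xi$ at its evaluation. Let $Re^L$ be the distance of the offspring, and put $G=\max(-L,0)$.

For $G>g$ to hold, the direction of the mutation must lie in a spherical cap of half-angle $\arcsin e^{-g}$. This cap has normalized measure at most $e^{-(d-1)g}$. Hence, for every step-size,

$$EG^{1+\alpha}\le Cd^{-1-\alpha}.$$

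Consider $\Theta=u-\ln R$. The offspring is accepted when its noise satisfies $\xi\le y:=u-L$, and then $\Theta$ increases by $\xi+y-2u$. By (9) and $y\le u+G$, the mean increase given $L$ is at most

$$F(y)\big((1+\rho)G-(1-\rho)u\big).$$

This is positive only if $u<2G/(1-\rho)$, and in that case it is at most $CG^{1+\alpha}$. Thus, given $u_0$,

$$E\Theta_n\le\Theta_0+Cn\,d^{-1-\alpha}.$$

The stored fitness never increases, so $\Theta_n\ge-\ln R_n\ge-\ln R_0-u_0$. Fatou's lemma concludes the proof. □

We turn to Theorem 3. Let $R=\|x-\theta\|$ and $t=\sigma/R$, and let $e$ be the unit vector from $x$ to $\theta$. (After one generation, $R>0$ almost surely.) The squared distance of $x+\sigma\mathcal N_i$ to $\theta$ is $R^2(1+t^2)Q_i$, where

$$Q_i=\frac{1+t^2\|\mathcal N_i\|^2-2t\langle\mathcal N_i,e\rangle}{1+t^2},\qquad EQ_i=1,\qquad \operatorname{Var}Q_i\le2b^2. \tag{10}$$

Put $s(t)=E\langle\mathcal N_*,e\rangle$.

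**Lemma 4.** *We have $s(t)\ge0$ for all $t$. For all $0<t_1<t_2$ there is $c_1>0$ such that $s(t)\ge c_1b$ on $[t_1,t_2]$ when $d$ is large.*

*Proof.* The offspring are ranked by $Q_i(1+\zeta_i)$, where $\zeta_i=e^{2\xi_i}-1$. We have $P(\zeta_i\le x)\le Cx^\alpha$ for all $x\ge0$, and $P(\zeta_i\le x)\ge x^\alpha/C$ for $x\le1$.

Put $v=\min_{i\ge2}Q_i(1+\zeta_i)$ and $z=\langle\mathcal N_1,e\rangle$. Let $Q^+\le Q^-$ be the values of $Q_1$ when $z$ is replaced by $|z|$ and by $-|z|$. Since the sign of $z$ is symmetric,

$$s(t)=\frac\lambda2\,E\Big[|z|\,\mathbb 1_{\{Q^+(1+\zeta_1)<v\le Q^-(1+\zeta_1)\}}\Big]\ge0. \tag{11}$$

We claim that $P(|v-1|\le Lb)\ge1/2$ for a fixed large $L$ and all large $d$. By (10) and $\lambda\le2b^{-\alpha}$,

$$P(v<1-Lb)\le\lambda\Big(P(Q_1<\tfrac12)+C\,E(1-Q_1-Lb)_+^\alpha\Big)\le16\,b^{2-\alpha}+CL^{\alpha-2}.$$

In the other direction, each offspring satisfies $Q_i\le1+2b$ and $\zeta_i\le Lb/4$ with probability at least $(Lb)^\alpha/C$. For $L\ge8$, this event implies $Q_i(1+\zeta_i)\le1+Lb$. Hence $P(v>1+Lb)\le e^{-L^\alpha/C}$. Since $\alpha<2$, the claim follows.

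Choose $L'$ such that $2tL'/(1+t^2)\ge L+6$ on $[t_1,t_2]$. Consider the event

$$L'b\le|z|\le(L'+1)b,\qquad \big|\|\mathcal N_1-ze\|^2-1\big|\le2b,\qquad \zeta_1\le b .$$

It is independent of $v$, and its probability is at least a constant times $b^\alpha$. For large $d$, it implies $Q^+\le1-(L+3)b$ and $Q^-\ge1+(L+3)b$. If also $|v-1|\le Lb$, the indicator in (11) equals one. As $\lambda b^\alpha\ge1$, the lemma follows. □

**Proof of Theorem 3.** We first study the step-size. Let $\Psi(u)=P(\xi'+u<\xi)$, where $\xi'$ is an independent copy of $\xi$. This function is uniformly continuous and nonincreasing, with $\Psi(0)=1/2$ and $\Psi(\infty)=0$. By (10), as $d\to\infty$ and uniformly in $t$,

$$g_d(t):=E\chi-\tfrac15\ \longrightarrow\ g(t):=\Psi\big(\tfrac12\ln(1+t^2)\big)-\tfrac15 .$$

Choose a zero $t_0>0$ of $g$. Then choose $t_1\le t_0/2$ and $t_2\ge2t_0$ such that $|g|\ge1/10$ outside $[t_1,t_2]$. Put $y=t/t_0$ and $w=y^2+y^{-2}$. We have

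$$g(t)(y^2-y^{-2})\le0\ \text{ for all }t,\qquad g(t)(y^2-y^{-2})\le-w/20\ \text{ for }t\notin[t_1,t_2]. \tag{12}$$

Next we study the distance. Take $c_1$ from Lemma 4 and set $\nu_0=c_1/(2t_2)$. By scaling we may assume $R=1$. The change in the squared distance is

$$\Delta=R'^2-1=-2\nu t\langle\mathcal N_*,e\rangle+\nu^2t^2\|\mathcal N_*\|^2 .$$

Since $\lambda\le d$, we have $E\|\mathcal N_*\|^4\le2+2\lambda\operatorname{Var}\|\mathcal N_1\|^2\le6$. Lemma 4 then gives

$$E\Delta\le3\nu^2t^2\ \text{ for all }t,\qquad E\Delta\le-\nu^2t_1^2\ \text{ on }[t_1,t_2],\qquad ER'^4\le1+C\nu^2(1+t^4). \tag{13}$$

Set $K=30t_0^2+20$ and $\beta=K\nu^2/\gamma$, where $\gamma\le1/2$ is fixed below. Note that $\beta\to0$ as $d\to\infty$. We use the potential

$$\Phi=R^2+\beta\Big(\frac\sigma{t_0}-\frac{t_0R^2}\sigma\Big)^2=(1-2\beta)R^2+\beta\frac{\sigma^2}{t_0^2}+\beta\frac{t_0^2R^4}{\sigma^2}.$$

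Given the current state, $R'$ and $\sigma'$ are independent, and

$$E(\sigma'/\sigma)^{\pm2}\le1\pm2\gamma g_d(t)+4\gamma^2 .$$

With (13), we obtain

$$\frac{E\Phi'-\Phi}{\nu^2}\le(1-2\beta)\frac{E\Delta}{\nu^2}+2Kg(t)(y^2-y^{-2})+\big(4K\gamma+o(1)\big)w ,$$

where $o(1)\to0$ as $d\to\infty$, uniformly in $t$.

Outside $[t_1,t_2]$, (12) and (13) bound the first two terms by $(3t_0^2-K/10)w=-2w$. On $[t_1,t_2]$ they are at most $-(1-2\beta)t_1^2$, and $w$ is bounded there. We can therefore choose $\gamma$ small, and then $d_0$ large, so that the right-hand side is at most $-c_2w$ for all $t$, with $c_2>0$ independent of $d$.

Since $\Phi\le w$ when $R=1$, it follows that

$$E\Phi'\le(1-c_2\nu^2)\,\Phi .$$

Both $R^2$ and $\sigma^2$ are at most $C_d\Phi$. So the mean squared distance to $\theta$ of each point evaluated in generation $k$ is $O(e^{-c_2\nu^2k})$. A generation costs $\lambda+2$ evaluations. By Markov's inequality and the Borel–Cantelli lemma, the ES has rate

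$$\frac{c_2\nu^2}{2(\lambda+2)}\ge c_0\,d^{-1-\alpha/2}.$$

Finally, if $H(a)^2=O(a^\alpha)$, Lemma 2(iv) and Theorem 1 give $c^*(d)=O(d^{-1-\alpha/2})$. □

## 4 Discussion and conclusion

We have determined, up to universal factors, the optimal linear convergence rate on the sphere under multiplicative noise. One evaluation is worth about $\mathcal C(d^{-1/2})$ nats, and dividing the distance by $e$ costs about $d$ nats. The variance of the noise does not determine the answer. Gaussian and uniform noise with the same small fixed variance have optimal rates that differ by a factor of order $\sqrt d$.

The lower bound on the noise, which is the main hypothesis of [11], thus has a quantitative role. A sharp lower edge makes the smallest observed values very informative. The $(1+1)$-ES uses this only in part, because its offspring improve the log-distance by amounts of order $1/d$. Rescaled mutations probe at amplitude $d^{-1/2}$ and then move by a small step. Under the hypotheses of Theorem 3 this gains a factor of order at least $d^{\alpha/2}$, using comparisons only and no knowledge of the distance to the optimum.

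The results have several limits. We have not identified sharp constants, and the rates are asymptotic in the number of evaluations. The procedure of Section 3.3 needs the noise law and an exact posterior, so it is not computationally efficient. The ES of Theorem 3 is efficient, but its parameters depend on the noise law. The upper bound on the rate applies to any function class containing all translates of the sphere, whereas our algorithms are analyzed on the sphere only. It remains open whether a single comparison-based algorithm can reach the optimal order without knowing the noise law.
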